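\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,mathrsfs}
\usepackage{algorithm,algpseudocode}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tail}{tail}
\DeclareMathOperator{\Round}{Round}
\DeclareMathOperator{\Select}{Select}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\G}{\mathcal{G}}

\title{Scale-free ranks of tensor neural networks\\ for high-dimensional multi-scale problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tensor neural networks (TNNs) can solve a high-dimensional multi-scale problem efficiently only if its solution has moderate rank. Existing rank bounds require a separable operator, a bounded range of frequencies, or smooth and well-separated scales. In this work, we remove these requirements for diffusion equations. If the data have tensor train rank $R$ and the coefficient is measurable with contrast $\kappa$, then the solution can be approximated to accuracy $\delta$ in the energy norm with rank $(d/\delta)^{C\sqrt\kappa\log R}$, where $d$ is the dimension. The bound depends neither on the frequencies nor on the number of scales. Its proof rests on a Meyers-type estimate in Schatten classes. We further show that the exponent $\sqrt\kappa\log R$ is optimal up to an absolute constant, already for $d=3$. Building on the same estimate, we give a frequency-adaptive algorithm that converges at a cost polynomial in $d$ and $1/\delta$ and independent of the size of the frequencies.
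\end{abstract}

\section{Introduction}

Tensor neural networks (TNNs) represent a function of many variables through one-dimensional component functions, combined in the canonical (CP) or tensor train (TT) format \cite{WXJ,Ose}. They have been applied successfully to high-dimensional partial differential equations (PDEs). Huang, Qiu and You \cite{HQY} extended them to multi-scale problems by extracting frequencies from the component functions and feeding them back as Fourier features. Their approach presupposes that oscillations affect the one-dimensional components but leave the rank moderate. They express this premise through the Kolmogorov width of the solution manifold and test the method on explicit low-rank solutions. For TT networks, a recent approximation result is a density theorem without rates \cite{WWCT}. It is therefore natural to ask whether low-rank data force a low-rank solution, uniformly over all scales.

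For the dependence on the dimension, two techniques are available. Exponential sums apply when the operator is a sum of one-dimensional operators \cite{DDGS}. For non-separable operators, Kressner and Uschmajew \cite{KU} obtained algebraic decay of singular values by weighing the convergence of an iteration against its rank growth. Gel{\ss} et al.\ \cite{GMSU} recently improved this for nearest neighbor systems, using the polynomial method of \cite{AKLV}. Both works require a bounded condition number, which a differential operator does not have. Preconditioning restores it, but the rank of the preconditioner grows with the range of frequencies \cite{BD16}, and this factor is paid at every step. The resulting exponent deteriorates as scales are added. The adaptive solvers of \cite{BD15,BD16} take low-rank approximability as a hypothesis.

For the dependence on the scales, existing results use additional structure. Piecewise constant and quasi-periodic coefficients are studied in \cite{DKOT,KR}. Kazeev et al.\ \cite{KORS} prove scale-robust bounds in the quantized TT format for analytic, locally periodic data with a fixed number of separated scales, in low dimension. The sparse spectral method of Gross and Iwen \cite{GI} handles high dimensions and frequencies when the data have few significant multivariate Fourier coefficients. None of these results covers, for instance, the coefficients $2+\prod_{i=1}^d a_i(x_i)$ with arbitrary measurable $|a_i|\le1$.

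In this work, we answer the question for diffusion equations with measurable coefficients. Let $r_*(\delta)$ be the TT rank needed for accuracy $\delta$ in the energy norm, in the worst case over all normalized data of rank $R$ and contrast $\kappa$. We prove that
\begin{equation}\label{main}
 (1/\delta)^{c\sqrt\kappa\log R}\ \le\ r_*(\delta)\ \le\ (d/\delta)^{C\sqrt\kappa\log R}
\end{equation}
with absolute constants $c,C>0$. The upper bound (Theorem~\ref{upper}) holds for Dirichlet and periodic problems. The lower bound (Theorem~\ref{lower}) holds for periodic problems with $d\ge3$, $\delta\le\kappa^{-4}$, and $\kappa,R$ above an absolute constant. Thus the premise of \cite{HQY} is valid for TT networks, whereas exponential decay of the widths fails on this class. The key observation is that the preconditioned operator, although it does not preserve finite rank, is bounded on Schatten classes uniformly in the frequencies and the dimension. This allows us to run the interpolation argument of Meyers \cite{Mey} with singular values in place of function values. The same observation yields a convergence theorem for a frequency-adaptive algorithm (Theorem~\ref{algthm}).

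Section~\ref{s2} proves the upper bound, and section~\ref{s3} shows that its exponent is optimal. Section~\ref{s4} analyzes the frequency-adaptive algorithm. Section~\ref{s5} closes with the limitations of these results.

\section{Tensor Neural Networks and their Scale-free Ranks}\label{s2}

Section~\ref{s21} fixes the setting. In section~\ref{s22}, we bound the singular values of $(-\Delta)^{1/2}u$. In section~\ref{s23}, we convert this bound into an approximation of $u$ itself. Throughout, $c$ and $C$ are positive absolute constants that may change from line to line, and $\|\cdot\|$ is the $L^2$ norm.

\subsection{Low-rank Representation of Multi-scale Problems}\label{s21}

Let $\Omega=(0,1)^d$ with $d\ge2$. Let $V$ be either $H_0^1(\Omega)$ or the space of periodic $H^1$ functions with mean zero. We consider the weak solution $u\in V$ of
\begin{equation}\label{pde}
 -\nabla\cdot(a\nabla u)=-\nabla\cdot\bm F .
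\end{equation}
For $1\le m<d$, a function $w\in L^2(\Omega)$ is a Hilbert--Schmidt kernel in the two groups of variables $(x_1,\dots,x_m)$ and $(x_{m+1},\dots,x_d)$. We denote its singular values by $\sigma^{(m)}(w)$, its rank by $\rank_m w$, and its Schatten norms by $\|w\|_{m,p}=\|\sigma^{(m)}(w)\|_{\ell^p}$. Put $\rank w=\max_m\rank_m w$. Then $\rank w\le r$ means that $w=\mathbf A_1(x_1)\cdots\mathbf A_d(x_d)$ with matrix-valued components of size at most $r\times r$ \cite{Ose}.

\begin{definition}
Let $\kappa,R\ge2$. The data of \eqref{pde} are \emph{$(\kappa,R)$-admissible} if $a$ is measurable, $\bm F\in L^2(\Omega)^d$, and
\[
 1\le a\le\kappa,\qquad \rank a\le R,\qquad \rank F_i\le R\quad(i=1,\dots,d).
\]
\end{definition}

Admissible data satisfy $\|\nabla u\|\le\|\bm F\|$. Every source $f\in L^2$ of rank at most $R$, with mean zero in the periodic case, can be written as $-\nabla\cdot\bm F$ with $\rank F_i\le R$ and $\|\bm F\|\le\|f\|$. In the Dirichlet case, integrate $f$ in $x_1$. In the periodic case, let $E_j$ be the average in $x_j$ and integrate $E_1\cdots E_{i-1}(I-E_i)f$ in $x_i$.

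Let $\varphi_k$ be the orthonormal sine or Fourier basis on $(0,1)$, according to the boundary condition, with $-\varphi_k''=\lambda_k\varphi_k$. The product basis diagonalizes $\Lambda=-\Delta$, with eigenvalues $\lambda(\bm k)=\sum_i\lambda_{k_i}$. A low-rank function with a finite expansion in this basis is a TT network whose sub-networks are linear in their Fourier features. We allow complex values, since taking the real part at most doubles the rank. Let $P_k^i$ project onto the basis functions with $k_i=k$, and define the \emph{marginal amplitudes}
\[
 \omega_k^{(i)}(w)=\|P_k^iw\| .
\]
These are the contractions of Bachmayr and Dahmen \cite{BD15}.

Write $\tail_r(\sigma)$ for the $\ell^2$ norm of a sequence after its $r$ largest entries are removed. Stechkin's inequality states that
\begin{equation}\label{stechkin}
 \tail_r(\sigma)\le r^{-\beta}\|\sigma\|_{\ell^p},\qquad \frac1p=\frac12+\beta,\quad\beta>0 .
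\end{equation}
For $0<\beta\le1/4$, the Riesz--Thorin theorem gives
\begin{equation}\label{rt}
 \|A\|_{p\to p}\le\|A\|_{2\to2}^{1-4\beta}\,\|A\|_{4/3\to4/3}^{4\beta}
\end{equation}
for linear maps on Schatten classes \cite{Sim} and on Hilbert space valued sequences.

We use two truncations of a finite expansion $w$. The map $\Round_r$ truncates the $m$th singular value decomposition (SVD) to $r$ terms, successively for $m=1,\dots,d-1$. The map $\Select_M$ projects onto $\mathbb B_1\times\cdots\times\mathbb B_d$, where $\mathbb B_i$ holds the $M$ indices with the largest $\omega^{(i)}_k(w)$. Their properties are standard \cite{Ose,BD15}.

\begin{lemma}\label{trunc}
Neither $\Round_r$ nor a projection onto a Cartesian product of index sets increases any $\sigma_j^{(m)}$ or any $\omega_k^{(i)}$. Moreover, $\tilde w=\Round_rw$ has rank at most $r$, and
\[
 \|w-\tilde w\|\le\sum_m\tail_r\sigma^{(m)}(w),\qquad
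 \|\tilde w-\Select_M\tilde w\|\le\sum_i\tail_M\omega^{(i)}(w).
\]
\end{lemma}
\begin{proof}
One SVD truncation can be written as an orthogonal projection acting on $x_1,\dots,x_m$, and also as one acting on $x_{m+1},\dots,x_d$. For any other cut, one of these acts on one side only, so it cannot increase singular values. For any $i$, one of them commutes with all $P^i_k$, so it cannot increase marginal amplitudes. A product projection is a composition of one-variable projections with both properties. The error bounds follow from the triangle inequality, because the tails never increase.
\end{proof}

\subsection{A Meyers Estimate in Schatten Classes}\label{s22}

Let $E$ project onto $\ker\Lambda$, so that $E=0$ in the Dirichlet case. Define the Riesz transform $\G=\nabla\Lambda^{-1/2}$, with $\G=0$ on $\ker\Lambda$. Then $\G^*\G=I-E$, and $w_*=\Lambda^{1/2}u$ solves
\begin{equation}\label{precond}
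 Tw_*=g,\qquad T=\G^*a\,\G+E,\qquad g=\G^*\bm F,\qquad I\le T\le\kappa I .
\end{equation}
We need Macaev's theorem on triangular truncation \cite[Chapter III]{GK}: for $1<p<\infty$, the map that keeps the strictly lower triangle of a square matrix is bounded in the Schatten $p$-norm, with a constant independent of the size of the matrix. We use it only for $p=4/3$.

\begin{lemma}\label{bounded}
For $(\kappa,R)$-admissible data and every $m$,
\[
 \|Tw\|_{m,4/3}\le C\kappa R^{1/4}\|w\|_{m,4/3},\qquad
 \|g\|_{m,4/3}\le C(dR)^{1/4}\|\bm F\| .
\]
\end{lemma}
\begin{proof}
Identify $w$ with its coefficient matrix across the $m$th cut. Each row carries an eigenvalue $s\ge0$ of $-\Delta$ in the first group of variables, and each column an eigenvalue $t\ge0$ in the second. Let $H_1$ and $H_2$ multiply the entries by $\sqrt{s/(s+t)}$ and $\sqrt{t/(s+t)}$, with value zero when $s=t=0$. With $\psi(\theta)=\sqrt{\theta/(1+\theta)}$, we have
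\[
 \sqrt{\frac{s}{s+t}}=\int_0^\infty\one[\theta t<s]\,\mathrm d\psi(\theta),
\]
and $\mathrm d\psi$ is a probability measure. For a finite matrix, sort all the numbers $s$ and $\theta t$ into one list, with rows first in case of ties. After inserting zero rows and columns, multiplication by $\one[\theta t<s]$ becomes a triangular truncation. By Macaev's theorem and density, $H_1$ is bounded in $\|\cdot\|_{m,4/3}$ by an absolute constant. The same holds for $H_2$.

Let $\G_1,\G_2$ be the Riesz transforms of the two groups of variables. Checking on basis functions gives $\G w=(\G_1H_1w,\G_2H_2w)$. Therefore
\[
 T=H_1T_1H_1+H_2T_2H_2+E,\qquad T_j=\G_j^*a\,\G_j .
\]
Each $\G_j$ is a contraction acting on one side of the cut. Hence $T_j$ has norm at most $\kappa$ on $L^2$ and maps a kernel of rank one to a kernel of rank at most $R$. Its norm on the trace class is then at most $\kappa\sqrt R$, and interpolation gives $\kappa R^{1/4}$ for $p=4/3$. Since $E$ is a product projection, the first bound follows.

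Finally, $g=H_1g_1+H_2g_2$, where $g_1=\G_1^*(F_1,\dots,F_m)$ and $g_2=\G_2^*(F_{m+1},\dots,F_d)$. These satisfy $\rank_mg_j\le dR$ and $\|g_j\|\le\|\bm F\|$, which proves the second bound.
\end{proof}

\begin{theorem}\label{meyers}
Let the data be $(\kappa,R)$-admissible, and let $1/p=1/2+\beta$ with $\beta=c/(\sqrt\kappa\log R)$ and $c$ sufficiently small. Then $\|T^{-1}w\|_{m,p}\le3\|w\|_{m,p}$ for all $m$ and $w$. In particular,
\[
 \|(-\Delta)^{1/2}u\|_{m,p}\le Cd^\beta\|\bm F\| .
\]
\end{theorem}
\begin{proof}
The self-adjoint operator $Y=((\kappa+1)I-2T)/(\kappa-1)$ has spectrum in $[-1,1]$. The expansion of the reciprocal in Chebyshev polynomials $\mathcal C_n$ reads
\[
 T^{-1}=\frac2{\sqrt\kappa}\Big(\frac12I+\sum_{n\ge1}\rho^n\,\mathcal C_n(Y)\Big),\qquad
 \rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\le\ee^{-2/\sqrt\kappa}.
\]
We have $\|\mathcal C_n(Y)\|_{2\to2}\le1$. Lemma~\ref{bounded} and the three-term recurrence give $\|\mathcal C_n(Y)\|_{4/3\to4/3}\le(CR^{1/4})^n$. By \eqref{rt} and the choice of $\beta$, it follows that $\|\mathcal C_n(Y)\|_{p\to p}\le\ee^{n/\sqrt\kappa}$. Summing the series yields
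\[
 \|T^{-1}\|_{p\to p}\le\frac2{\sqrt\kappa}\Big(\frac12+\sqrt\kappa\Big)\le3 .
\]
By H\"older's inequality, $\|g\|_{m,p}\le\|g\|^{1-4\beta}\|g\|_{m,4/3}^{4\beta}\le C(dR)^\beta\|\bm F\|$, and $R^\beta\le C$.
\end{proof}

\subsection{Approximation in the Energy Norm}\label{s23}

It remains to apply $\Lambda^{-1/2}$ without paying for the number of scales. We first treat a single scale. Define the \emph{level} $\nu(k)=\lfloor\log_2\lambda_k\rfloor$, with $\nu(0)=0$, and put $\nu(\bm k)=\max_i\nu(k_i)$. If $\bm k\ne0$ and $\nu(\bm k)=n$, then $q=1-\lambda(\bm k)/(d2^{n+1})$ lies in $[0,1-1/(2d)]$. For $0<\eta<1$, truncate the binomial series of
\[
 \lambda(\bm k)^{-1/2}=(d2^{n+1})^{-1/2}(1-q)^{-1/2}
\]
at degree $D=\lceil2d\log(2d/\eta)\rceil$. Call the result $s_\eta(\bm k)$, and set $s_\eta(0)=0$. The binomial coefficients lie in $(0,1]$, so the relative error is at most $q^{D+1}(1-q)^{-1/2}\le\eta$. Thus
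\begin{equation}\label{shell}
 \big|1-\lambda(\bm k)^{1/2}s_\eta(\bm k)\big|\le\eta\quad(\bm k\neq0),\qquad
 \rank\big(\one[\nu(\bm k)=n]\,s_\eta(\bm k)\big)\le2(D+1).
\end{equation}
For the rank bound, note that the indicator is the difference of the indicators of two boxes, and that a polynomial of degree $D$ in $\sum_i\lambda_{k_i}$ has rank at most $D+1$.

The next lemma shows that only a bounded number of levels need this treatment. On the other levels, one coordinate dominates $\lambda(\bm k)$, except on a set where a low-rank function has little mass.

\begin{lemma}\label{invert}
Let $w$ be a finite expansion with $\rank w\le r$, and let $0<\delta\le1/2$. Then there is a finite expansion $v\in V$ such that
\[
 \|(I-E)w-\Lambda^{1/2}v\|\le\delta\|w\|,\qquad\rank v\le Cr^2(d/\delta)^8 .
\]
\end{lemma}
\begin{proof}
Assume $\|w\|=1$. Give level $n$ the weight $\sum_i\sum_{\nu(k)=n}\omega_k^{(i)}(w)^2$. The total weight is $d$. Set $\zeta=\delta^4/(d^4r)$. Divide the levels, up to the largest one present, greedily into consecutive intervals $J$, each of which is a single level or has weight at most $\zeta$. Two adjacent intervals together weigh more than $\zeta$, so there are $N\le2d/\zeta+1$ intervals. Let $\ell=\lceil\log_2(2d/\delta)\rceil$, and let $\mathcal E$ consist of the lowest $\ell$ levels of each interval, or all of its levels if there are fewer. Define $\hat v(\bm k)=s(\bm k)\hat w(\bm k)$, where
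\[
 s(\bm k)=\one[\nu(\bm k)\in\mathcal E]\,s_{\delta/2}(\bm k)
 +\sum_J\sum_{i=1}^d\lambda_{k_i}^{-1/2}\,\one[\nu(k_i)\in J\setminus\mathcal E]\prod_{j\ne i}\one[\nu(k_j)<\min J].
\]
By \eqref{shell}, $\rank s\le2(D+1)N\ell+Nd\le Cr(d/\delta)^8$. Ranks are submultiplicative under entrywise products, so $v$ has the stated rank.

The terms of $s$ have disjoint supports. Let $\bm k\neq0$ and $\nu(\bm k)\in J$. If $\nu(\bm k)\in\mathcal E$, then $|1-\lambda(\bm k)^{1/2}s(\bm k)|\le\delta/2$. The same holds if $\nu(\bm k)\notin\mathcal E$ and only one coordinate $k_i$ has its level in $J$, because then $1\le\lambda(\bm k)/\lambda_{k_i}\le1+d2^{-\ell}$. In the remaining case $s(\bm k)=0$, the interval $J$ has weight at most $\zeta$, and two coordinates $i<j$ have their levels in $J$.

To bound the mass of this case, let $P_J^i=\sum_{\nu(k)\in J}P_k^i$. Take the SVD $w=\sum_\alpha\sigma_\alpha f_\alpha\otimes h_\alpha$ across a cut between $i$ and $j$. The Cauchy--Schwarz inequality gives
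\[
 \sum_J\|P_J^iP_J^jw\|\le\sum_\alpha\sigma_\alpha\sum_J\|P_J^if_\alpha\|\,\|P_J^jh_\alpha\|\le\sum_\alpha\sigma_\alpha\le\sqrt r .
\]
For the intervals in question, $\|P_J^iP_J^jw\|\le\sqrt\zeta$. Summing the squares over these intervals and over $i<j$ gives at most $d^2\sqrt{\zeta r}/2=\delta^2/2$. The total squared error is at most $\delta^2/4+\delta^2/2$.
\end{proof}

\begin{theorem}\label{upper}
Let the data of \eqref{pde} be $(\kappa,R)$-admissible, and let $0<\delta\le1/2$. Then there is a finite expansion $v\in V$ such that
\[
 \|\nabla(u-v)\|\le\delta\|\bm F\|,\qquad\rank v\le(d/\delta)^{C\sqrt\kappa\log R}.
\]
\end{theorem}
\begin{proof}
Assume $\|\bm F\|=1$, so that $\|w_*\|\le1$. Project $w_*$ onto a finite Cartesian product of indices, with error at most $\delta/4$. Apply $\Round_r$ and call the result $w$. By Lemma~\ref{trunc}, Theorem~\ref{meyers} and \eqref{stechkin}, the rounding error is at most $Cd^{1+\beta}r^{-\beta}$. This is at most $\delta/4$ for $r=\lceil d(4Cd/\delta)^{1/\beta}\rceil$. Apply Lemma~\ref{invert} to $w$ with tolerance $\delta/2$. Since $Ew_*=0$ and $\|w\|\le1$, we get $\|\nabla(u-v)\|=\|w_*-\Lambda^{1/2}v\|\le\delta$. The rank is at most $Cr^2(d/\delta)^8$, and the constants are absorbed in the exponent because $d/\delta\ge4$.
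\end{proof}

Theorem~\ref{upper} controls the gradient, so $v$ resolves the oscillations of $u$ and not only its homogenized limit. All dependence on the scales is carried by the one-dimensional components.

\section{Optimality of the Exponent}\label{s3}

We now show that the order $\sqrt\kappa\log R$ cannot be improved. Our medium contains conducting channels, along which a signal loses only a factor $\ee^{-Cn/\sqrt\kappa}$ over a distance $n$. The signal passes $n$ gates on the way. Each gate may reverse its sign, according to a rule of rank about $R$, and the accumulated sign has rank $R^{cn}$. This sign is a variant of the pattern matrices of Sherstov \cite{She}. A positivity argument shows that signals arriving along other paths cannot cancel it on average.

\subsection{A Random Low-rank Medium}

We first work with matrix coefficients. The following lemma, proved in Appendix~\ref{app}, will let us return to scalar ones.

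\begin{lemma}\label{materials}
For sufficiently small $\varepsilon>0$, there are $c_1,c_2\in[c,1]$, $t\in[1/2,1]$ and $\gamma_3\in[\varepsilon,C\varepsilon]$ with the following property. Each of the six quadratic forms
\begin{equation}\label{form}
 \gamma_1(\xi_1+t\tau\xi_3)^2+\gamma_2\xi_2^2+\gamma_3\xi_3^2,\qquad
 \tau\in\{0,\pm1\},\quad(\gamma_1,\gamma_2)\in\{(c_1,c_2),(\varepsilon,\varepsilon)\},
\end{equation}
is the homogenized form of a lattice-periodic scalar coefficient on $\mathbb R^3$. This coefficient takes values in $[c\varepsilon,C]$ and is a sum of at most $125$ products of univariate functions.
\end{lemma}

Fix integers $n\ge1$, $Q\ge2$ and $N\ge100n$, with $N$ divisible by $3$. We use coordinates $(x,y,z)$ on the torus $(\mathbb R/3N\mathbb Z)^3$. For $j,l\in\mathbb Z_N$ with $j\equiv l\pmod3$, define a square, a channel piece and a gate in the $(x,y)$-plane:
\begin{align*}
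 S_{jl}&=(3j,3l)+[0,1]^2,\\
 L_{jl}&=(3j,3l)+\big([0,4]\times[0,1]\ \cup\ [3,4]\times[0,4]\big),\\
 G_{jl}&=(3j,3l)+[1,1+\tfrac1{2t}]\times[-4,4].
\end{align*}
The piece $L_{jl}$ contains $S_{jl}$ and $S_{j+1,l+1}$, so the pieces form diagonal staircases. The gates are pairwise disjoint.

For $j\in\mathbb Z_N$ and $1\le q\le Q$, let $\alpha_j(q)$ take the values $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$. For $l\in\mathbb Z_N$, let $b_l$ be uniform on $\{1,\dots,Q\}$. All these variables are independent. Let $A(x,y)$ be the matrix of \eqref{form} with the following choices:
\begin{itemize}
\item $(\gamma_1,\gamma_2)=(c_1,c_2)$ on $\bigcup L_{jl}$, and $(\gamma_1,\gamma_2)=(\varepsilon,\varepsilon)$ elsewhere;
\item $\tau=\alpha_j(b_l)$ on $G_{jl}$, and $\tau=0$ elsewhere.
\end{itemize}
The indicator of $\bigcup L_{jl}$ is $9$-periodic in both variables and constant on unit cells, so it has rank at most $9$. The indicators of $\{\tau=1\}$ and $\{\tau=-1\}$ have rank at most $3Q$, since fixing $l\bmod3$ and the value of $b_l$ leaves a product set. Hence each of the six regions on which $A$ is constant has an indicator of rank at most $CQ$.

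Take $\bm F=(0,0,-\sin(2\pi z)/(2\pi))$. The solution of \eqref{pde} with coefficient $A$ is $u_A=\operatorname{Re}(\phi(x,y)\ee^{2\pi\ii z})$, where $\mathscr L\phi=1$ and
\[
 \mathscr L=-(\partial_x+\ii B)\gamma_1(\partial_x+\ii B)-\partial_y\gamma_2\partial_y+4\pi^2\gamma_3,\qquad B=2\pi t\tau .
\]
The integral of $B$ across $G_{jl}$ in the $x$ direction equals $\pi\alpha_j(b_l)$. We define the accumulated sign
\[
 \chi_{jl}=\prod_{m=1}^n(-1)^{\alpha_{j-m}(b_{l-m})}.
\]

\begin{lemma}\label{signal}
For $j\equiv l\pmod 3$, the number $\mathbb E\big[\chi_{jl}\int_{S_{jl}}\phi\big]$ is real and at least $cn^{-1}\ee^{-Cn\sqrt\varepsilon}$.
\end{lemma}
\begin{proof}
By translation invariance of the law, we may take $j=l=n$.

\emph{Step 1: positivity.} For bounded deterministic functions $Z,f\ge0$, put
\[
 \mathcal J(Z,f)=\mathbb E\Big[\chi_{nn}\int_{S_{nn}}(\mathscr L+Z)^{-1}f\Big].
\]
We claim that $\mathcal J$ is nonnegative, nonincreasing in $Z$ and nondecreasing in $f$. Write $\mathscr L+Z$ as the form sum of $\mathscr L_1=-(\partial_x+\ii B)\gamma_1(\partial_x+\ii B)$ and $\mathscr L_2=-\partial_y\gamma_2\partial_y+4\pi^2\gamma_3+Z$. For a densely defined form sum of two nonnegative self-adjoint operators, the product formula of Trotter and Kato \cite{Kat} states that
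\[
 \big(\ee^{-s\mathscr L_1/k}\ee^{-s\mathscr L_2/k}\big)^k\to\ee^{-s(\mathscr L+Z)}\quad\text{strongly as }k\to\infty .
\]
The semigroup of $\mathscr L_2$ acts on lines in the $y$ direction. Its kernel is deterministic, nonnegative and nonincreasing in $Z$. Let $p_s^y\ge0$ be the heat kernel of $-\partial_x\gamma_1(\cdot,y)\partial_x$ on $\mathbb R$, which is also deterministic. A one-dimensional gauge transformation gives
\[
 (\ee^{-s\mathscr L_1}f)(x,y)=\int_{\mathbb R}p_s^y(x,x')\exp\Big(\ii\int_x^{x'}B(\cdot,y)\Big)f(x',y)\,\mathrm dx' .
\]
Condition on $b$, so that $B$ is linear in the vector $\alpha=(\alpha_j(q))$. Apply the Trotter product to $f$, integrate over $S_{nn}$ and multiply by $\chi_{nn}$. The result is an integral of characters $\ee^{\ii\alpha\cdot\xi}$, with $\xi$ real, against a finite positive measure that does not depend on $\alpha$. This measure is nonincreasing in $Z$ and nondecreasing in $f$. Moreover,
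\[
 \mathbb E\,\ee^{\ii\alpha\cdot\xi}=\prod_{j,q}\cos^2(\xi_{jq}/2)\ge0 .
\]
The claim follows by letting $k\to\infty$ and integrating over $s>0$. Both steps are justified by the bound $\ee^{-4\pi^2\gamma_3s}$ on the norm of the products.

\emph{Step 2: restriction to one channel.} Let
\[
 U=\{-2<x-y<5,\ \ -6n<x+y<12n+2\}.
\]
By Step 1, $\mathcal J(0,1)\ge\mathcal J(K\one_{U^c},\one_{S_{00}})$ for every $K>0$. As $K\to\infty$, monotone convergence of forms turns the resolvent into that of the Dirichlet problem on $U$. Only the gates $G_{jj}$ meet $U$, and each of them spans the whole strip $-2<x-y<5$. Thus $B=\Theta'(x)$ in $U$, where $\Theta=0$ on $S_{00}$ and $\ee^{-\ii\Theta}=\chi_{nn}$ on $S_{nn}$. The Dirichlet solution is therefore $\ee^{-\ii\Theta}h$, where $h\in H_0^1(U)$ is the deterministic nonnegative solution of
\[
 -\nabla\cdot(\Gamma\nabla h)+4\pi^2\gamma_3h=\one_{S_{00}},\qquad\Gamma=\operatorname{diag}(\gamma_1,\gamma_2).
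\]
Consequently, $\mathcal J(0,1)\ge\int_{S_{nn}}h$.

\emph{Step 3: decay along the channel.} We use Moser's logarithmic test function \cite{Mos}. Let $\eta=\eta_1(x-y)\eta_2(x+y)$, where $\eta_1=1$ on $[-1,4]$, $\eta_2=1$ on $[0,6n+2]$, and both decrease linearly to zero at $\partial U$. For $\vartheta>0$, put $\psi=\log(h+\vartheta)$. Testing the equation with $\eta^2/(h+\vartheta)$ and using Young's inequality, we obtain
\[
 \frac12\int_U\eta^2\,\Gamma\nabla\psi\cdot\nabla\psi+\int_{S_{00}}\ee^{-\psi}
 \le2\int_U\Gamma\nabla\eta\cdot\nabla\eta+4\pi^2\gamma_3|U|\le C\Big(\varepsilon n+\frac1n\Big).
\]
Here we used $|U|\le Cn$. On the part of $\bigcup L_{jl}$ inside $U$ we have $\eta_1=1$ and $|\nabla\eta|\le C/n$, while $\Gamma=\varepsilon I$ elsewhere.

Jensen's inequality now gives $\int_{S_{00}}\psi\ge-\log(Cn)$. The pieces $L_{jj}$ with $0\le j<n$ overlap at most twice, and on them $\eta=1$ and $\Gamma\ge cI$. Poincar\'e's inequality on these pieces yields
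\[
 \Big|\int_{S_{nn}}\psi-\int_{S_{00}}\psi\Big|\le C\sum_{j=0}^{n-1}\|\nabla\psi\|_{L^2(L_{jj})}
 \le C\sqrt n\Big(\varepsilon n+\frac1n\Big)^{1/2}\le C(1+n\sqrt\varepsilon).
\]
By Jensen's inequality again, $\int_{S_{nn}}(h+\vartheta)\ge cn^{-1}\ee^{-Cn\sqrt\varepsilon}$. Letting $\vartheta\to0$ completes the proof.
\end{proof}

\subsection{Rank Lower Bound for Tensor Neural Networks}

\begin{theorem}\label{lower}
Let $d\ge3$, let $\kappa$ and $R$ exceed an absolute constant, and let $0<\delta\le\kappa^{-4}$. Then there are $(\kappa,R)$-admissible periodic data such that every $v\in V$ with $\|\nabla(u-v)\|\le\delta\|\bm F\|$ satisfies
\[
 \rank_1v\ge(1/\delta)^{c\sqrt\kappa\log R}.
\]
The coefficient even has CP rank at most $R$, and the source is a single cosine.
\end{theorem}
\begin{proof}
We use the medium above, extended constantly in the remaining $d-3$ variables. All norms and inner products refer to the normalized measure on the torus. Define
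\[
 \Psi=\sin(2\pi z)\sum_{j,l\in3\mathbb Z_N}\chi_{jl}\one_{S_{jl}}(x,y),\qquad X=-\langle\partial_zu_A,\Psi\rangle,\qquad Y=\sigma_1^{(1)}(\Psi)>0 .
\]
Then $\|\Psi\|\le1$. Lemma~\ref{signal} gives
\[
 \mathbb EX=\frac\pi{81}\,\mathbb E\Big[\chi_{00}\int_{S_{00}}\phi\Big]\ge\theta:=cn^{-1}\ee^{-Cn\sqrt\varepsilon},\qquad\theta\le1 .
\]
Next, bounding the operator norm of $(\chi_{jl})$ by its Schatten $4$-norm, we get
\[
 Y^4\le(N/3)^{-4}\sum_{j,j',l,l'\in3\mathbb Z_N}\chi_{jl}\chi_{jl'}\chi_{j'l}\chi_{j'l'} .
\]
The signs $(-1)^{\alpha_j(q)}$ are independent and have mean zero. If $j,j'$ are at cyclic distance at least $n$, the expectation of a summand given $b$ is therefore $\prod_{m=1}^n\one[b_{l-m}=b_{l'-m}]$. This has mean $Q^{-n}$ if $l,l'$ are also at distance at least $n$. The other summands form a fraction at most $Cn/N$. For large $N$, we conclude that $\mathbb EY^4\le2Q^{-n}$, and so $\mathbb EY\le2Q^{-n/4}$. Hence some realization satisfies
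\[
 X\ge\frac\theta2+\frac\theta4\,Q^{n/4}Y .
\]

Fix this realization. In each of the six regions, replace $A$ by the scalar coefficient of Lemma~\ref{materials} evaluated at $(x,y,z)/\varrho$. The resulting coefficient $a$ has values in $[c\varepsilon,C]$ and CP rank at most $CQ$, for every $\varrho>0$. As $\varrho\to0$, it $H$-converges to $A$ on each region. Since $H$-convergence is local and independent of the boundary conditions \cite[Chapter 1]{All}, the solution $u$ converges to $u_A$ weakly in $H^1$. Choose $\varrho$ so that $|\langle\partial_z(u-u_A),\Psi\rangle|\le\theta/4$.

Suppose that $\|\nabla(u-v)\|\le\theta/4$ and $\rank_1v=r$. Then $\rank_1\partial_zv\le r$ and $\|\partial_zv\|\le C/\varepsilon$. By trace duality,
\[
 \frac\theta4\,Q^{n/4}Y\le|\langle\partial_zv,\Psi\rangle|\le\|\partial_zv\|_{1,1}\,Y\le\frac{C\sqrt r}{\varepsilon}\,Y,
\]
which gives $r\ge c(\varepsilon\theta)^2Q^{n/2}$.

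Finally, take $\varepsilon=C/\kappa$ and $Q=\lfloor R/C\rfloor\ge\sqrt R$ with $C$ large. Rescale the torus to side one, and divide $a$ by its lower bound $c\varepsilon$. This multiplies $\nabla u$ by $c\varepsilon$ and makes the data $(\kappa,R)$-admissible, with $\|\bm F\|\le1$. We have shown that accuracy $\delta\le c\varepsilon\theta$ requires $r\ge c\delta^2Q^{n/2}$. Choose $n=\lfloor c'\sqrt\kappa\log(1/\delta)\rfloor$, with $c'$ so small that $\ee^{-Cn\sqrt\varepsilon}\ge\delta^{1/2}$. Since $\delta\le\kappa^{-4}$ and $\kappa$ is large,
\[
 c\varepsilon\theta\ge\frac{c\,\kappa^{-3/2}\delta^{1/2}}{\log(1/\delta)}\ge\frac{c\,\delta^{7/8}}{\log(1/\delta)}\ge\delta .
\]
Thus $r\ge c\delta^2R^{n/4}\ge(1/\delta)^{c\sqrt\kappa\log R}$.
\end{proof}

Theorems~\ref{upper} and~\ref{lower} prove \eqref{main}. When also $\delta\le1/d$, they determine $\log r_*(\delta)$ up to an absolute factor.

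\begin{remark}
The quantity $\rank_1v$ is a lower bound for the rank in the CP, Tucker and hierarchical formats, so Theorem~\ref{lower} applies to all of them, whatever the sub-networks. Conversely, TT rank $r$ implies CP rank at most $r^{d-1}$. For fixed $d\ge3$ and large $\kappa,R$, the CP width of \cite{HQY}, taken over all normalized admissible periodic data, therefore decays algebraically and no faster.
\end{remark}

\section{Convergence of Frequency-adaptive Tensor Neural Networks}\label{s4}

We now compute the approximation in the periodic case. Let the data be $(\kappa,R)$-admissible with $\|\bm F\|=1$. We assume that they are given by TT cores that are trigonometric polynomials, with at most $s\ge2$ distinct frequencies in each coordinate. These frequencies may be arbitrarily large. Write $a=\sum_ka_{i,k}\ee^{2\pi\ii kx_i}$, with $a_{i,k}$ independent of $x_i$, and choose $W\ge2$ such that
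\begin{equation}\label{wiener}
 \sum_k\|a_{i,k}\|_{L^\infty}\le\kappa W,\qquad\sum_k\|P_k^i\bm F\|\le W\qquad(i=1,\dots,d).
\end{equation}
The choice $W=s$ is always possible. If the sums in \eqref{wiener} stay bounded as frequencies are added, then $W$ does not grow with $s$.

\subsection{Frequency Capture by Marginal Amplitudes}

The algorithm of \cite{HQY} keeps the $M$ largest Fourier coefficients of each component function. As observed there, this ranking depends on the decomposition and can favor spurious frequencies. We rank by the marginal amplitudes instead. They depend only on the function, and they are computed from the same one-dimensional Fourier coefficients, since $P_k^iw$ is obtained by keeping one coefficient of the $i$th core.

The argument of section~\ref{s22} controls ranks and frequencies together. For a sufficiently small $c$, set
\[
 \beta_1=\frac c{\kappa\log R},\qquad\beta_2=\frac c{\kappa\log W},\qquad\frac1{p_j}=\frac12+\beta_j,
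\]
and define
\[
 \mathcal N(w)=\max_{m,i}\big\{\|\sigma^{(m)}(w)\|_{\ell^{p_1}},\ \|\omega^{(i)}(w)\|_{\ell^{p_2}}\big\},\qquad
 \Phi(w)=w+\frac{g-Tw}\kappa .
\]

\begin{lemma}\label{contract}
With $G=Cd\ge1$, we have $\mathcal N(\Phi(w))\le\big(1-\frac1{2\kappa}\big)\mathcal N(w)+\frac G\kappa$.
\end{lemma}
\begin{proof}
The operator $I-T/\kappa$ has norm at most $1-1/\kappa$ on $L^2$. By Lemma~\ref{bounded}, its norm for $\|\cdot\|_{m,4/3}$ is at most $CR^{1/4}$. The contractions $\G$, $\G^*$ and $E$ commute with every $P_k^i$. Young's convolution inequality and \eqref{wiener} therefore show that its norm for $\|\omega^{(i)}(\cdot)\|_{\ell^{4/3}}$ is at most $CW$. By \eqref{rt}, its norms at $p_1$ and $p_2$ are at most $\ee^{-3/(4\kappa)}\le1-1/(2\kappa)$ when $c$ is small. As in Theorem~\ref{meyers}, H\"older's inequality gives $\mathcal N(g)\le\max\{C(dR)^{\beta_1},W^{4\beta_2}\}\le G$.
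\end{proof}

\subsection{The Algorithm and its Complexity}

For $0<\delta\le1/2$, we choose
\begin{equation}\label{params}
 \mu=\frac\delta{44\kappa dG},\qquad r=\lceil\mu^{-1/\beta_1}\rceil,\qquad M=\lceil\mu^{-1/\beta_2}\rceil,\qquad\eta=\frac\mu{26\kappa}.
\end{equation}
Let $\mathcal S$ be the Fourier multiplier $s_\eta$ of \eqref{shell}. Algorithm~\ref{alg} alternates between a preconditioned gradient step for the energy, which creates new frequencies, and a selection of the dominant ones.

\begin{algorithm}[ht]
\caption{Frequency-adaptive TT algorithm with marginal amplitudes}\label{alg}
\begin{algorithmic}[1]
\Require TT cores of $a$ and $\bm F$, and the parameters \eqref{params}.
\State \textbf{Initialize:} $w=0$.
\For{$It=1$ to $\lceil\kappa\log(4/\delta)\rceil$}
\State \textbf{Residual Step:} $z=w+\kappa^{-1}\big(\mathcal S\,\nabla\cdot(a\nabla\mathcal Sw-\bm F)-Ew\big)$.
\State \textbf{Rank Reduction:} $\tilde z=\Round_rz$.
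\State \textbf{Frequency Selection:} $w=\Select_M\tilde z$.
\EndFor
\State \textbf{Output:} $v=\mathcal Sw$.
\end{algorithmic}
\end{algorithm}

We count operations in exact arithmetic. Square roots and the evaluation of $\nu(k)$ have unit cost, and an SVD has the usual cubic cost.

\begin{theorem}\label{algthm}
The output of Algorithm~\ref{alg} satisfies $\|\nabla(u-v)\|\le\delta$. Every iterate $w$ has rank at most $(\kappa d/\delta)^{C\kappa\log R}$ and at most $(\kappa d/\delta)^{C\kappa\log W}$ frequencies per coordinate. The number of operations is at most
\[
 s^C(\kappa d/\delta)^{C\kappa\log(RW)},
\]
independently of the size of the frequencies.
\end{theorem}
\begin{proof}
We first show by induction that $\mathcal N(w)\le4G$. Suppose this holds for the current iterate, so that $\|w\|\le4G$, and let $w^+$ be the next one. By \eqref{shell}, $\|\nabla\mathcal S-\G\|_{2\to2}\le\eta$. Hence
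\[
 \|z-\Phi(w)\|\le\eta(1+3\|w\|)\le13\eta G=\frac{\mu G}{2\kappa}=:\zeta,
\]
while Lemma~\ref{contract} gives $\mathcal N(\Phi(w))\le4G-G/\kappa$. The maps $\sigma^{(m)}$ and $\omega^{(i)}$ are $1$-Lipschitz from $L^2$ to $\ell^2$, by Mirsky's inequality and the triangle inequality, respectively. By Lemma~\ref{trunc}, $\sigma^{(m)}(w^+)$ has at most $r$ nonzero entries and is dominated by $\sigma^{(m)}(z)$. Likewise, $\omega^{(i)}(w^+)$ has at most $M$ nonzero entries and is dominated by $\omega^{(i)}(z)$. H\"older's inequality on these entries gives
\[
 \mathcal N(w^+)\le\mathcal N(\Phi(w))+\max\{r^{\beta_1},M^{\beta_2}\}\,\zeta\le4G-\frac G\kappa+\frac{2\zeta}\mu=4G .
\]

By \eqref{stechkin}, each tail of $z$ in Lemma~\ref{trunc} is at most $4G\mu+\zeta\le5G\mu$. Thus $\|w^+-\Phi(w)\|\le11dG\mu=\delta/(4\kappa)$, and \eqref{precond} gives
\[
 \|w^+-w_*\|\le\Big(1-\frac1\kappa\Big)\|w-w_*\|+\frac\delta{4\kappa}.
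\]
After the last step, $\|w-w_*\|\le\delta/2$. Therefore $\|\nabla(u-v)\|=\|\G w_*-\nabla\mathcal Sw\|\le\delta/2+2\eta\le\delta$.

The bounds on ranks and frequencies follow from \eqref{params}. Within one step, all tensors are supported on a Cartesian product with at most $M'=(M+1)(s+1)$ frequencies per coordinate. At most $dM'$ levels occur on this set. By \eqref{shell}, $\mathcal S$ has rank at most $2(D+1)dM'$ there, and its cores are explicit by the binomial theorem. Sums, products, norms and SVD truncations of tensor trains have cost polynomial in $d$, the ranks and the mode sizes \cite{Ose}. The total cost is thus at most $(s\kappa dRrM/\eta)^C$, which is the stated bound.
\end{proof}

\section{Conclusion}\label{s5}

We have shown that diffusion equations with low-rank measurable data have solutions of polynomial TT rank in the energy norm, uniformly over all frequencies and all numbers of scales. The exponent is governed by the contrast and the rank of the coefficient, and its order $\sqrt\kappa\log R$ is optimal. The same analysis proves that keeping a fixed number of one-dimensional frequencies, ranked by their marginal amplitudes, gives a convergent algorithm of polynomial cost.

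Several questions remain open. We do not know whether the CP rank admits a scale-free bound polynomial in $d$, or whether the dependence on $d$ in \eqref{main} can be reduced. Our lower bound requires $d\ge3$ and uses a coefficient that depends on $\delta$. The exponent of Algorithm~\ref{alg} contains $\kappa$ rather than $\sqrt\kappa$, and its analysis does not cover gradient training of nonlinear sub-networks. Finally, the method relies on coercivity and gives no information on wave propagation at high frequency.

\appendix
\section{Computational Details}\label{app}

We prove Lemma~\ref{materials}. The homogenized form of a periodic coefficient $a$ at $\xi$ is the minimum, over periodic $\psi$, of the mean of $a|\xi+\nabla\psi|^2$.

\emph{Conducting forms with $\tau=\pm1$.} Let $a=1$ where $\lfloor x\rfloor-\lfloor z\rfloor\equiv0$ or $1\pmod4$, and $a=\varepsilon$ elsewhere. This is a sum of four products. Since $a$ is independent of $y$ and invariant under $(x,z)\mapsto(-z,-x)$, its homogenized form is
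\[
 \frac{\mu_+}2(\xi_1+\xi_3)^2+\frac{\mu_-}2(\xi_1-\xi_3)^2+c_2\xi_2^2,\qquad c_2=\frac{1+\varepsilon}2,\qquad\varepsilon\le\mu_\pm\le1 .
\]
The unit cells with corners $(0,0)$ and $(4,4)$ are joined by a staircase of nine cells on which $a=1$. For $4$-periodic $\psi$, the means of $x+z+\psi$ over these two cells differ by $8$. Poincar\'e's inequality on the staircase gives $\mu_+\ge c$. On the other hand, $a=1$ only where $x-z\in[-1,2]+4\mathbb Z$. Testing with a function of $x-z$ that is constant on these intervals and has slope $4$ between them gives $\mu_-\le C\varepsilon$. Completing the square yields \eqref{form} with $\tau=1$ and
\[
 c_1=\frac{\mu_++\mu_-}2,\qquad t=\frac{\mu_+-\mu_-}{\mu_++\mu_-},\qquad\gamma_3=\frac{2\mu_+\mu_-}{\mu_++\mu_-}.
\]
These numbers lie in the stated ranges for small $\varepsilon$. The reflection $z\mapsto-z$ gives $\tau=-1$.

\emph{The other four forms.} Let $\bm n_1,\bm n_2,\bm n_3$ be orthonormal, and let $f_i$ be positive periodic functions with mean $1$ and harmonic means $h_i$. For the coefficient $\prod_if_i(\bm n_i\cdot\bm x)$, the corrector in direction $\bm n_i$ depends only on $\bm n_i\cdot\bm x$. The homogenized matrix is therefore $\sum_ih_i\bm n_i\bm n_i^{\mathsf T}$.

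For $\operatorname{diag}(c_1,c_2,\gamma_3)$, use the coordinate directions and $(h_1,h_2,h_3)=(c_1,c_2,\gamma_3)$. Let $f_i=1\pm\sqrt{1-h_i}$ on the two halves of a period. Then $h_i/2\le f_i\le2$, so the product lies in $[c\varepsilon,8]$.

Each of the three remaining matrices has eigenvalues $C\varepsilon h_i$ with $h_i\in[c,1]$. Let $\bm n_i$ be its eigenvectors, and take
\[
 a=C\varepsilon\prod_{i=1}^3\Big(1+\sqrt{1-h_i^2}\,\cos(\bm n_i\cdot\bm x)\Big).
\]
The $i$th factor has mean $1$, harmonic mean $h_i$ and values in $[h_i^2/2,2]$. By the addition formulas, it is a sum of five products of univariate functions. Hence $a$ is a sum of at most $125$ such products. \qed

\end{document}
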